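# Consistency of Adaptive Basis Layers via a Maximum of Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks with adaptive basis layers reduce a curve to a few learned inner products and predict from these scores. Yao, Mueller and Wang (2021) proved this architecture consistent by appealing to the classical universal approximation theorem. We give a direct proof. The approximating network is a maximum of finitely many cones centered at the scores of selected curves, and its error is read off from one inequality. For ReLU networks, the argument takes three short steps and uses only compactness in $\mathbb R^q$, the Cauchy–Schwarz inequality and the density of step functions. One elementary lemma extends it to every continuous non-affine activation. No universal approximation theorem or Weierstrass-type theorem is invoked.

## 1 Introduction

In functional data analysis each observation is a curve $X(t)$, $t\in[0,1]$, which a neural network must first compress into finitely many numbers. The *Adaptive Functional Neural Network* (AdaFNN) of Yao et al. (2021) learns this compression. It takes inner products of the curve with basis functions that are themselves small networks, and passes the results to an output network.

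The main theorem of that paper (its Theorem 1) concerns targets that depend continuously on $q$ linear measurements of the curve. It states that $q$ basis nodes suffice to approximate such a target, both uniformly on the unit ball and in probability. The published proof is short because it cites the universal approximation theorem. That citation holds the difficulty: the statement being proved contains finite-dimensional universal approximation as a special case (Remark 2).

Our contribution is a proof that does without the citation. Up to a small additive error, the target is Lipschitz in its $q$ measurements. This property survives when the measurements are replaced by network scores, and a classical interpolation formula then gives the output network in closed form. The ingredients are known and are credited in Section 2. The simplification comes from applying the formula directly to curves, after the bases have been chosen. For ReLU, the complete proof is no longer than the original reduction to the cited theorem.

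## 2 Related Work

### 2.1 Reduction to Universal Approximation

Yao et al. (2021) approximate the link function on an enlarged ball. They then approximate each true basis function by a continuous function, approximate that by a network, and control the error of the composition. The networks are supplied by Cybenko (1989), Funahashi (1989), Hornik (1991) and Stinchcombe (1999). Earlier, Rossi and Conan-Guez (2005) used a related reduction on compact sets of curves. We know of no other published proof of the AdaFNN theorem, so we compare with the ways of completing this reduction.

**Drawbacks.** The cited results need substantial tools. Cybenko's proof, for example, uses the Hahn–Banach theorem, the representation of functionals by measures, and uniqueness of Fourier transforms.

### 2.2 Elementary Proofs of Universal Approximation

Leshno et al. (1993) smooth the activation, differentiate it to all orders to obtain monomials, and apply the Weierstrass theorem. For deep networks it is enough to obtain the square, form products, and apply the Stone–Weierstrass theorem (Kreinovich, 1991; Gorban, 1998; Kidger and Lyons, 2020; Ismailov, 2026). Monico (2024) and Sung (2026) avoid polynomials by separating closed sets and then reducing the error.

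**Drawbacks.** The polynomial arguments leave the density step to another theorem. With the usual proof of Stone–Weierstrass written out, the deep version needs both steps of our Lemma 1 and then a two-stage covering argument. The separation arguments need several lemmas and treat sigmoidal or ReLU activations. In each case the reduction of Section 2.1 must still be carried out afterwards.

### 2.3 Interpolation by Cones

Formula (1) below is the finite form of the Lipschitz extension of McShane (1934). The closest work to ours is that of Beck et al. (2019, Section 3.1), who realize it as a ReLU network to approximate Lipschitz functions of finitely many variables. Kratsios (2026) uses networks with maxima to reconstruct convex Lipschitz functionals from samples. Our target need not be Lipschitz or convex, or even a function of the scores that the network computes.

Lemma 1 also uses known devices. Obtaining the square from a second difference comes from the works in Section 2.2. Passing from squares to maxima is a standard step toward Stone–Weierstrass, and our recursion is a variant of the textbook iteration for $|x|$ (Rudin, 1976, Chapter 7).

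## 3 Methodology

A *$\sigma$-network* is a composition that alternates affine maps with a coordinatewise activation $\sigma$, beginning and ending with an affine map. The ReLU activation is $x_+=\max\{x,0\}$. An AdaFNN with $q$ basis nodes consists of $\sigma$-networks $\beta_1,\dots,\beta_q:\mathbb R\to\mathbb R$ and $E:\mathbb R^q\to\mathbb R$. It computes

$$
c(f)=\big(\langle\beta_1,f\rangle,\dots,\langle\beta_q,f\rangle\big),
\qquad
\widehat{\mathcal T}(f)=E(c(f)),
$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2([0,1])$.

To approximate a target $\mathcal T$, we choose a slope $\Lambda>0$, then the bases $\beta_i$, and then finitely many *anchor* curves $f_1,\dots,f_N$. The output network is

$$
E(v)=\max_{1\le k\le N}\Big\{\mathcal T(f_k)-\Lambda\,\|v-c(f_k)\|_1\Big\}.
\tag{1}
$$

This is exactly a ReLU network, because

$$
|x|=x_++(-x)_+,\qquad x=x_+-(-x)_+,\qquad \max\{x,y\}=x+(y-x)_+ .
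$$

The first hidden layer produces the $N$ terms in braces. Each later layer replaces two terms by their maximum and carries the others forward.

## 4 Theoretical Analysis

We work in the setting of Yao et al. (2021). The target is $\mathcal T=h\circ g$ on $\mathcal C([0,1])$, where $h:\mathbb R^q\to\mathbb R$ is continuous and

$$
g(f)=\big(\langle\gamma_1,f\rangle,\dots,\langle\gamma_q,f\rangle\big),
\qquad \gamma_1,\dots,\gamma_q\in L^2([0,1]).
$$

All proofs are given in the Supplementary Materials below.

**Theorem 1 (Consistency of AdaFNN).** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous and not affine.*

*(a) For every $\epsilon>0$, some AdaFNN with activation $\sigma$ and $q$ basis nodes satisfies*

$$
\sup_{f\in\mathcal C([0,1]),\ \|f\|_2\le1}\big|\widehat{\mathcal T}(f)-\mathcal T(f)\big|<\epsilon .
$$

*(b) For every process $X$ on $[0,1]$ with continuous paths and every $\delta>0$, some such AdaFNN satisfies*

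$$
\mathbb P\big(|\widehat{\mathcal T}(X)-\mathcal T(X)|<\delta\big)>1-\delta .
$$

*Remark 1.* The original statement assumes sufficient capacity and accurate numerical integration. Accordingly, width and depth are unrestricted here, and the scores are exact inner products, as they are in the original proof.

Part (a) requires this reading. A continuous curve with values in $[0,1]$ can vanish on a given finite grid and have integral arbitrarily close to $1$. A network that sees only the grid cannot distinguish it from zero, and so has uniform error at least $1/2$ for the target $\langle 1,f\rangle^2$. Part (b) also holds on every sufficiently fine grid of a convergent quadrature rule.

*Remark 2.* Take the $\gamma_i$ continuous and orthonormal, and let $f=\sum_i v_i\gamma_i$. Then $\mathcal T(f)=h(v)$ and $c(f)$ is linear in $v$. Part (a) therefore yields an ordinary network approximating $h$ on the unit ball of $\mathbb R^q$. Any complete proof of Theorem 1 thus proves a universal approximation theorem.

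The construction in Section 3 uses ReLU. The next lemma is needed only for other activations.

**Lemma 1 (Change of activation).** *If $\sigma$ is continuous and not affine, then every ReLU network can be approximated by $\sigma$-networks, uniformly on any compact set.*

*Remark 3.* Theorem 1 does not restrict depth, but the results cited in the original proof supply networks with one hidden layer. This refinement is also available here. If $\sigma$ is not a polynomial, a short additional argument gives Lemma 1, and hence Theorem 1, with one hidden layer in each network.

## 5 Conclusion

Consistency of AdaFNN follows from an approximate Lipschitz inequality and the explicit network (1). The argument keeps the original number of basis nodes and adds no regularity assumption on $h$ or the $\gamma_i$. It covers every continuous activation for which the theorem can hold, since affine activations produce only affine functionals. Like the original theorem, it concerns the existence of good weights and makes no claim about training.

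# Supplementary Materials

## 1 Proof of Theorem 1

*Proof.* Fix $M,\eta>0$ and let $B=\{f\in\mathcal C([0,1]):\|f\|_2\le M\}$. We construct an AdaFNN with error at most $5\eta$ on $B$. The two bracketed sentences can be skipped when $\sigma$ is ReLU.

**Slope.** The set $g(B)\subset\mathbb R^q$ is bounded, so $h$ is bounded and uniformly continuous on it. Choose $H,\rho>0$ such that, on this set, $|h|\le H$ and $|h(v)-h(w)|\le\eta$ whenever $\|v-w\|_1\le\rho$. Put $\Lambda=2H/\rho$. Considering distances at most $\rho$ and greater than $\rho$ separately gives

$$
|\mathcal T(f)-\mathcal T(\tilde f)|\le\eta+\Lambda\|g(f)-g(\tilde f)\|_1,
\qquad f,\tilde f\in B.
\tag{2}
$$

**Bases.** As $n\to\infty$, the ramp $n(t-b)_+-n(t-b-1/n)_+$ tends to $1\{t>b\}$ in $L^2([0,1])$. Linear combinations of ramps are ReLU networks, and step functions are dense in $L^2([0,1])$. Hence there are ReLU networks $\beta_i$ with $\sum_i\|\beta_i-\gamma_i\|_2<\eta/(2\Lambda M)$. [By Lemma 1, we may take them to be $\sigma$-networks instead.] Since $\|f-\tilde f\|_2\le2M$, the Cauchy–Schwarz inequality shows that replacing $g$ by $c$ changes the right side of (2) by at most $\eta$. Thus

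$$
|\mathcal T(f)-\mathcal T(\tilde f)|\le2\eta+\Lambda\|c(f)-c(\tilde f)\|_1,
\qquad f,\tilde f\in B.
\tag{3}
$$

**Anchors.** The set $c(B)\subset\mathbb R^q$ is bounded. So there are $f_1,\dots,f_N\in B$ such that each $f\in B$ satisfies $\Lambda\|c(f)-c(f_k)\|_1\le\eta$ for some $k$. Define $E$ by (1) and evaluate it at $v=c(f)$. By (3), every term of the maximum is at most $\mathcal T(f)+2\eta$, and the term with this index $k$ is at least $\mathcal T(f)-4\eta$. Therefore

$$
|E(c(f))-\mathcal T(f)|\le4\eta,\qquad f\in B.
$$

[By Lemma 1, replace $E$ by a $\sigma$-network within $\eta$ of it on $c(B)$.]

For (a), take $M=1$ and $\eta=\epsilon/6$. For (b), the random variable $\|X\|_2$ is finite, so we can take $M$ with $\mathbb P(\|X\|_2\le M)>1-\delta$, and $\eta=\delta/6$. $\square$

## 2 Proof of Lemma 1

*Proof.* Let $\mathcal N$ be the class of maps between Euclidean spaces that are locally uniform limits of $\sigma$-networks. It is closed under locally uniform limits. By uniform continuity on compact sets, it is also closed under composition. If a scalar function $\tau$ lies in $\mathcal N$, so does its coordinatewise application, by running copies of one network in parallel. Hence every $\tau$-network then lies in $\mathcal N$. We apply this first to $\tau(x)=x^2$ and then to $\tau(x)=x_+$.

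**The square.** A continuous function whose second differences all vanish is affine. So there are $a\in\mathbb R$ and $r>0$ with $\Delta=\sigma(a+r)-2\sigma(a)+\sigma(a-r)\ne0$. Let $F''=\sigma$ and put

$$
\psi(x)=\int_{-r}^{r}(r-|b|)\,\sigma(a+x+b)\,\mathrm db
=F(a+x+r)-2F(a+x)+F(a+x-r),
$$

where the equality is integration by parts. Riemann sums for the integral show that $\psi$ is a locally uniform limit of $\sigma$-networks with one hidden layer. The right side shows that $\psi\in C^2$ and $\psi''(0)=\Delta$. By Taylor's formula,

$$
\frac{\psi(sx)-2\psi(0)+\psi(-sx)}{s^2\Delta}\longrightarrow x^2
\qquad(s\to0)
$$

locally uniformly. Thus $x^2\in\mathcal N$.

**The ReLU.** Define polynomials in $x$ by $p_0=1$ and $p_{n+1}=p_n-\tfrac12p_n(p_n-x)$. The update $(x,p_n)\mapsto(x,p_{n+1})$ has degree two. It is therefore a network with square activation, by the identity $4uw=(u+w)^2-(u-w)^2$ applied to affine $u,w$. So every $p_n$ lies in $\mathcal N$.

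For $|x|\le1$, the error $e_n=p_n-x_+$ satisfies $0\le e_0\le1$ and

$$
e_{n+1}=e_n\Big(1-\frac{e_n+|x|}{2}\Big).
$$

Hence $e_n$ stays in $[0,1]$ and $e_{n+1}\le e_n-e_n^2/2$. Since $e-e^2/2$ is increasing on $[0,1]$, induction gives $e_n\le2/(n+2)$. For any $R>0$, it follows that $R\,p_n(x/R)\to x_+$ uniformly on $[-R,R]$. Thus $x_+\in\mathcal N$. $\square$

## 3 Details for the Remarks

Neither argument below is used in the proof of Theorem 1.

**Finite grids (Remark 1).** Suppose the quadrature sums $\sum_{j=1}^{J+1}\omega_ju(t_j)$ converge to $\int_0^1u$ for every continuous $u$ as $J\to\infty$. Let $\widehat{\mathcal T}_J$ be the network of part (b) with its scores computed by these sums. The products $\beta_iX$ and the output network are continuous, so $\widehat{\mathcal T}_J(X)\to\widehat{\mathcal T}(X)$ on every path. Fatou's lemma gives

$$
\liminf_{J\to\infty}\mathbb P\big(|\widehat{\mathcal T}_J(X)-\mathcal T(X)|<\delta\big)
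\ge\mathbb P\big(|\widehat{\mathcal T}(X)-\mathcal T(X)|<\delta\big)>1-\delta .
$$

**One hidden layer (Remark 3).** Lemma 1 for the square activation shows that ReLU networks are locally uniform limits of polynomials. It therefore suffices to place each monomial $v^\alpha$ in the closed linear span $V$ of the functions $v\mapsto\sigma(w\cdot v+b)$. We use the differentiation argument of Leshno et al. (1993).

Let $m=|\alpha|$. Since $\sigma$ is not a polynomial, its $m$-th distributional derivative is nonzero. Hence some $\varphi\in C_c^\infty(\mathbb R)$ gives a smooth function $\chi=\sigma*\varphi$ with $\chi^{(m)}(0)\ne0$. By Riemann sums, $v\mapsto\chi(w\cdot v)$ lies in $V$ for every $w$. Difference quotients in $w$ converge locally uniformly in $v$, so all its $w$-derivatives lie in $V$ as well. The derivative $\partial_w^\alpha$ at $w=0$ is $\chi^{(m)}(0)\,v^\alpha$, and therefore $v^\alpha\in V$.
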